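# Contradiction Based Margin Maximization in Semi-supervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The domain adaptation method EA++ feeds each unlabeled target example to a supervised learner twice, once with each label. Its original experiments used an averaged perceptron, which cannot fit such data and never halts. We ask what this algorithm learns. If some pair of source and target hypotheses separates the labeled data and agrees on the unlabeled data, the answer is a *maximum margin* classifier, although the perceptron has no margin parameter, regularizer or step size schedule. We prove almost sure convergence in direction for every unlabeled distribution of full support. The limit depends on the distribution only through its linear span. Under a quantitative form of this condition, polynomially many unlabeled samples give any desired accuracy. For high dimensional Gaussian unlabeled data, polynomially many rounds give any fixed fraction, below one, of the optimal margin. In that case the averaged weight vector after $T$ rounds is close to $\frac12\sqrt{\pi\log T}$ times the maximum margin solution, even when the covariance is badly conditioned.

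## 1 Introduction

EA++, due to Daumé, Kumar and Saha [2], adds unlabeled data to the feature augmentation method EASYADAPT (EA) [1]. It maps an unlabeled point to a vector whose score is the difference between the source and target scores, and gives that vector both labels. The analysis in [2] models these contradictory copies by a quadratic co-regularizer attached to a norm-regularized learner. The experiments there use an averaged perceptron [3], which the analysis does not cover. In this paper, we show that the contradictions make this perceptron maximize a margin.

Earlier routes from the perceptron to a maximum margin change the algorithm. They select the worst example [4], or update on correctly classified examples that fall below a threshold [5, 6]. Gradient methods find the maximum margin implicitly when the loss has an exponential tail [7, 8], and this theory extends to general strictly decreasing convex losses [9]. It does not apply to the perceptron loss, which vanishes on every separator. The idea that perturbing the labeled inputs is related to margin is old [10, 11], and label noise is known to move stochastic gradient descent along its set of minimizers when the step size is small [12]. In EA++ the labeled data are not perturbed, and the step size is one. Contradictory copies also appear in the Universum SVM [13], where their effect has been analyzed as a penalty or a projection [14].

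The closest work concerns greedy vector balancing, which is what a perceptron does on contradictory data alone. For finitely many vectors the iterates stay bounded [15], and an explicit radius was obtained recently [16]. For bounded i.i.d. vectors, Aru et al. [17] show that the largest norm up to time $T$ is $O(\sqrt{\log T})$, with a sharp improvement for regular distributions. These results bound the *size* of the fluctuations. We determine their *shape*, while they interact with labeled updates. Under our assumptions they reach equally far in all directions, even when the data are far from isotropic. To our knowledge, this yields the first maximum margin theorem for the perceptron with zero threshold and unit steps.

## 2 Background

This section fixes notation and recalls the algorithm.

### 2.1 Problem Setup and Notations

There are $l$ labeled examples $(x_i,y_i)$, each from the source or the target, with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i=\pm1$. The support of the unlabeled distribution spans a subspace $U$ of dimension $n\ge2$. We write $P_U$ for orthogonal projection onto $U$. The feature maps of [1, 2] are
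$$\Phi^s(x)=\langle x,x,0\rangle,\qquad \Phi^t(x)=\langle x,0,x\rangle,\qquad \Phi^u(x)=\langle0,x,-x\rangle .$$
A weight vector $w=\langle g_c,g_s,g_t\rangle$ defines the hypotheses $h^s=g_c+g_s$ and $h^t=g_c+g_t$. These agree on $U$ exactly when $w$ is orthogonal to $W=\Phi^u(U)$. We call such a $w$ *agreeing*.

### 2.2 EA++ with an averaged perceptron

The perceptron is invariant under a common rescaling, so we divide all features by $\sqrt2$. Let $\xi_i$ be $y_i\Phi^s(x_i)/\sqrt2$ or $y_i\Phi^t(x_i)/\sqrt2$, according to the domain of $x_i$. Let $\mu$ be the law of $\pm\Phi^u(x)/\sqrt2$, where $x$ is unlabeled and the sign is a fair coin. Thus $\mu$ is an isometric copy, in $W$, of the symmetrized unlabeled distribution.

Each round independently draws a vector $\xi$. It is $\xi_i$ with probability $p_i>0$, and a sample from $\mu$ with probability $q\ge1/2$. (The proportions used in [2] give $q=2/3$.) The algorithm is
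$$w_0=0,\qquad w_{t+1}=w_t+\xi\,\mathbf 1\{w_t\cdot\xi\le0\},\qquad \bar w_T=\frac1T\sum_{t=1}^Tw_t .$$
A bar always denotes such a time average.

## 3 What the perceptron learns from contradictions

### 3.1 Motivation

Write $w_t=v_t+\delta_t$ with $v_t\perp W$ and $\delta_t\in W$. Define
$$\beta_i=\|P_W\xi_i\|=\tfrac12\|P_Ux_i\|,\qquad e_i=-P_W\xi_i/\beta_i .$$
A draw of $\xi_i$ causes an update exactly when
$$v_t\cdot\xi_i\le\beta_i\,(\delta_t\cdot e_i).\tag{3.1}$$
The contradictions keep the disagreement $\delta_t$ moving, so the agreeing part $v_t$ is trained against a random threshold. Each new record of $\delta_t\cdot e_i$ demands more margin on example $i$. If the records grow at the same rate in every direction, then $v_t$ should maximize the margins measured in units of $\beta_i$.

### 3.2 The limiting classifier

We assume throughout that $\beta=\min_i\beta_i>0$ and that some agreeing vector strictly separates the labeled data. Put
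$$\mathcal C=\{v\perp W:\ v\cdot\xi_i\ge\beta_i\text{ for all }i\},\qquad v^*=\arg\min_{v\in\mathcal C}\|v\|.$$
Among agreeing vectors, $v^*$ maximizes the margin
$$\gamma(w)=\min_i\frac{w\cdot\xi_i}{\beta_i\|w\|},$$
and the maximum is $\gamma^*=1/\|v^*\|$. Eliminating $g_c$ as in [2], we find that $v^*$ corresponds, up to scale, to the solution of
$$\min\ \|h^s\|^2+\|h^t\|^2+\|h^s-h^t\|^2\quad\text{subject to}\quad P_Uh^s=P_Uh^t,\quad y_i\,h^{(i)}\cdot x_i\ge\|P_Ux_i\|,$$
where $h^{(i)}$ is the hypothesis for the domain of $x_i$.

Examples with a larger component in the span of the unlabeled target data must therefore have a larger margin. If $U=\mathbb R^d$, the solution is the hard margin SVM for the pooled, normalized examples.

We let $B\ge2$ be an upper bound on $1/\beta$, $\|v^*\|$ and all the $1/p_i$. Note that $l\le B$ and $\|v^*\|\ge\beta$.

## 4 Margin Bounds

We first prove two lemmas that reduce margin maximization to control of the threshold in (3.1). We then treat an unlimited unlabeled stream (Theorem 4.3), a finite unlabeled sample (Theorem 4.4), and a polynomial number of rounds (Theorem 4.5).

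### 4.1 Relate the margin to the threshold

Define the *progress* $m_t=w_t\cdot v^*/\|v^*\|^2$. It changes only at labeled updates, and an update on $\xi_i$ raises it by at least $\beta_i/\|v^*\|^2\ge B^{-3}$. Since $v^*$ is the point of the convex set $\mathcal C$ nearest to the origin, for $r>0$ we have
$$v_t\in r\mathcal C\ \Longrightarrow\ m_t\ge r.\tag{4.1}$$

The first lemma is Novikoff's computation [18] with a growing threshold.

**Lemma 4.1.** *Let $\zeta_t\in W$ and $u_t=w_t-\zeta_t$, with $u_0=0$. Suppose that $\|u_{t+1}\|\le\|u_t+\xi_i\|$ when round $t$ updates on $\xi_i$, and that $\|u_{t+1}\|\le\|u_t\|$ in all other rounds. Suppose also that $\max_i\zeta_t\cdot e_i\le F(m_t)$ for $t<T$, where $F\ge0$ is nondecreasing. Then*
$$\frac{\|u_T\|^2}{\|v^*\|^2}=m_T^2+\frac{\|u_T-m_Tv^*\|^2}{\|v^*\|^2}\le2\int_0^{m_T}F(m)\,dm+\frac{m_T}\beta .$$

*Proof.* The equality holds because $u_T\cdot v^*=m_T\|v^*\|^2$. At an update on $\xi_i$ we have $u_t\cdot\xi_i\le-\zeta_t\cdot\xi_i\le\beta_iF(m_t)$. So $\|u_t\|^2$ grows by at most
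$$\beta_i\big(2F(m_t)+1/\beta\big)\le\|v^*\|^2(m_{t+1}-m_t)\big(2F(m_t)+1/\beta\big).$$
Sum over the labeled updates. ∎

**Lemma 4.2.** *Let $S$ be a set of weight vectors with progress at most $r$, where $r\ge1$. Suppose that from every state in $S$, a labeled update occurs within $k$ rounds with probability at least $p$. Then the expected number of times $t$ with $w_t\in S$ is at most $2B^3rk/p$.*

*Proof.* Call a visit to $S$ successful if a labeled update follows within $k$ rounds, and charge it to the first such update. That update is made at progress at most $r$. There are at most $B^3r+1$ such updates, and each is charged at most $k$ times. By the Markov property, the expected number of successful visits is at least $p$ times the expected number of visits. ∎

### 4.2 Identify the limit

**Theorem 4.3.** *If the support of $\mu$ is the unit sphere of $W$, then almost surely*
$$\frac{\bar w_T}{\|\bar w_T\|}\longrightarrow\frac{v^*}{\|v^*\|}.$$

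The proof is in Appendix A.

No density is required, and $\mu$ may put almost all of its mass near one line. The reason is a difference in cost. Raising $\|\delta_t\|$ from $r$ to $(1+\epsilon)r$ takes about $\epsilon r^2$ unlikely draws, whereas turning $\delta_t$ to any chosen direction takes only $O(r)$. The distribution affects the cost of each draw, but it cannot close this gap.

Averaging is necessary. The proof shows that labeled mistakes never stop, so $\gamma(w_t)\le0$ infinitely often.

### 4.3 Bound the number of unlabeled samples

Call a distribution on the unit sphere of $W$ *$(\eta,\alpha)$-rich* if, for all orthonormal $e,e'\in W$, it gives mass at least $\alpha$ to the *wedge*
$$\{z:\ z\cdot e'\ge\alpha,\ \ -\eta\,(z\cdot e')\le z\cdot e\le0\}.\tag{4.2}$$

**Theorem 4.4.** *There is an absolute constant $c_1$ with the following property. Suppose that $\mu$ is $(\eta,\eta/B)$-rich for every $\eta\in(0,1]$, and let $\varphi,\rho\in(0,1/3)$. Draw*
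$$N\ge\big(Bn\log(1/\rho)/\varphi\big)^{c_1}$$
*unlabeled points once, and run the algorithm with $\mu$ replaced by the uniform distribution on their $2N$ signed copies. With probability at least $1-\rho$,*
$$\limsup_{T\to\infty}\angle(\bar w_T,v^*)\le\varphi .$$

The proof is also in Appendix A.

An angle of $\varphi$ implies a margin of at least $(1-B^2\varphi)\gamma^*$. The sample need not be a net of the sphere, which would require exponentially many points.

### 4.4 Bound the number of rounds

The last two theorems use excursions of $\delta_t$ that may take exponentially long to occur. In high dimension, much more frequent fluctuations already suffice.

**Theorem 4.5.** *Fix integers $\kappa\ge1$ and $K\ge512\kappa$, and a constant $\beta_0>0$. Let $\mu=N(0,\Sigma)$ on $W$, where $\operatorname{tr}\Sigma=1$ and all eigenvalues lie in $[n^{-\kappa},n^{-2/3}]$. Suppose that $B\le n^\kappa$ and $\beta\ge\beta_0$. Put $T=n^K$ and $\epsilon=(32\kappa/K)^{1/4}$. With probability tending to one as $n\to\infty$,*
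$$\Big\|\frac{\bar w_T}{\frac12\sqrt{\pi\log T}}-v^*\Big\|\le O(\epsilon)\|v^*\|\qquad\text{and}\qquad\gamma(\bar w_T)\ge(1-O(\epsilon))\,\gamma^* .$$
*The implied constants are absolute.*

The proof is in Appendix B.

The labeled data are arbitrary subject to the stated bounds, and their margin may be polynomially small. The covariance does not affect even the leading constant. The contradictions push $\delta_t$ with covariance $\Sigma$ and pull it back with a drift proportional to $\Sigma\delta_t$. The two factors of $\Sigma$ cancel, leaving variance $\pi/8$ in every direction. An approximate calculation of this kind is classical for the sign algorithm in adaptive filtering [19]. Lemma B.1 proves the tail estimates that we need.

## 5 Examples

**Without contradictions.** Take one source and one target unit vector with $y_1y_2\,x_1\cdot x_2=\epsilon>0$, and let $U=\mathbb R^d$. The EA perceptron halts after one update, with $\gamma(w)=\epsilon$, while $\gamma^*>1$. Pooling the two domains enforces agreement exactly, but that perceptron also halts after one update, with margin $O(\epsilon)$. By Theorem 4.3, EA++ attains $\gamma^*$ in the limit. The gain is thus an unbounded factor, and it remains if the unlabeled data are replaced by uniform noise.

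**Normalized Gaussians.** Let $z=g/\|g\|$, where $g\sim N(0,\Sigma)$, $\operatorname{tr}\Sigma=1$ and $\Sigma\succeq\lambda I$. The event $g\cdot e\in[-\eta\lambda,0]$ has probability $\Omega(\eta\lambda)$. Given any value of $g\cdot e$ in this interval, the mean of $g$ has norm at most $\sqrt\lambda$, the variance of $g\cdot e'$ is at least $\lambda$, and $\mathbb E\|g\|^2\le2$. So with conditional probability at least $0.01$ we have both $g\cdot e'\ge\sqrt\lambda$ and $\|g\|\le15$. Hence the richness hypothesis of Theorem 4.4 holds once $B$ is a sufficiently large multiple of $1/\lambda$.

## 6 Conclusions

With a perceptron as the base learner, the contradictory copies of EA++ do more than encourage agreement. They select, among all agreeing separators, one of maximum margin. This cannot be seen from the training objective, because every agreeing separator has zero perceptron loss.

Our results assume sampling with replacement, an agreeing separator, and unlabeled data spread over their span. The last condition fails for nonnegative word counts, so we do not claim to explain the particular gains measured in [2]. We leave open the limit for such supports, and the best exponents in Theorems 4.4 and 4.5.

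## Appendix A: Proofs of Theorems 4.3 and 4.4

Let $0<\epsilon\le1/10$, and suppose that $\mu$ is $(\epsilon^2/2,\alpha)$-rich. In this appendix, "poly" denotes a quantity bounded by an absolute power of $B/(\alpha\epsilon)$.

**Lemma A.1 (turning).** *From any state with disagreement $\delta$, and for any unit $e^*\in W$, the following has probability at least $(\alpha/2)^k$, where $k=\mathrm{poly}\cdot(\|\delta\|+1)$. A run of at most $k$ unlabeled rounds reaches a disagreement $\delta'$ with $\delta'\cdot e^*\ge(1-5\epsilon)\|\delta\|$.*

*Proof.* Assume $\delta\ne0$. Track $R=\|\delta\|$ and $Y=\delta\cdot e^*$, with initial values $R_0$ and $Y_0$. Write $e^*=e\cos\psi+e'\sin\psi$, where $e=\delta/R$, the unit vector $e'$ is orthogonal to $e$, and $\psi\in[0,\pi]$.

While $\sin\psi\ge\epsilon$, require the next draw $z$ to be unlabeled and to lie in the wedge (4.2). This has probability at least $\alpha/2$ and causes an update. The update raises $Y$ by at least $(z\cdot e')\epsilon/2$ and lowers $R$ by at most $(z\cdot e')\epsilon^2/2$. Hence $R+\epsilon Y$ does not decrease, and $R\ge(1-2\epsilon)R_0$ throughout.

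Each update raises $R^2$ by at most one. After $k$ updates, therefore,
$$k\alpha\epsilon/2\le Y-Y_0\le2R_0+\sqrt k,$$
so the run ends within $\mathrm{poly}\cdot(R_0+1)$ rounds. At its end, $|Y|\ge\sqrt{1-\epsilon^2}\,R>R_0/2$. If $Y_0\ge-R_0/2$, then $Y$ is positive.

For a general start, first steer towards a unit vector that is orthogonal to $e^*$ and has nonnegative inner product with $\delta$. This leaves $|\delta\cdot e^*|\le\epsilon\|\delta\|$. Then steer towards $e^*$. The final value of $Y$ is at least $(1-2\epsilon)^2\sqrt{1-\epsilon^2}\,R_0\ge(1-5\epsilon)R_0$. ∎

**Lemma A.2.** *With probability at least $1-\rho$,*
$$\|\delta_t\|\le(1+10\epsilon)m_t+A\quad\text{for all }t,\qquad\text{where }A=\mathrm{poly}+\log(1/\rho).$$
*Moreover, $\limsup_T\frac1T\sum_{t\le T}\|\delta_t\|\le\alpha^{-2}$ almost surely.*

*Proof.* Let $\mathcal K=\{v\perp W: v\cdot\xi_i\ge0\text{ for all }i\}$ and
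$$Q=\operatorname{dist}(w,\mathcal K)^2=\operatorname{dist}(v,\mathcal K)^2+\|\delta\|^2.$$
Every training vector has nonnegative inner product with every point of $\mathcal K$. So an update on $\xi$ gives
$$\Delta Q\le2w\cdot\xi+1\le1.\tag{A.1}$$

*Step 1: a supermartingale.* Put $\theta=\frac12\min(1/B,\alpha/2)$ and $r_*=3B^2/(\alpha\theta)$. We claim that if $Q\ge r_*^2$, then with probability at least $2\theta$ the next draw has $w\cdot\xi\le-1/\theta$.

If $\|\delta\|\ge1/(\alpha\theta)$, use a wedge with $e'=-\delta/\|\delta\|$. Otherwise $\operatorname{dist}(v,\mathcal K)\ge2B^2/(\alpha\theta)$. Since
$$v+\beta^{-1}\max_i(-v\cdot\xi_i)_+\,v^*\in\mathcal K,$$
some $i$ has $v\cdot\xi_i\le-2/(\alpha\theta)$. Drawing $\xi_i$ proves the claim.

By (A.1), whenever $Q\ge r_*^2$,
$$\mathbb E\,e^{\theta\Delta Q}\le(1-2\theta)e^\theta+2\theta/e\le1.\tag{A.2}$$

*Step 2: the first assertion.* For an integer $r\ge r_*$, let $S_r$ be the set of states with $r^2\le Q<r^2+1$ and $m<(1-5\epsilon)r$. In every such state, some $i$ satisfies
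$$v\cdot\xi_i\le(1-5\epsilon)\beta_i\|\delta\|.$$
This is clear if $v\notin\mathcal K$. If $v\in\mathcal K$, then $\|\delta\|\ge r$ and it follows from (4.1).

Turning towards $e_i$ and then drawing $\xi_i$ causes a labeled update, by (3.1). Lemmas A.1 and 4.2 therefore bound the expected number of visits to $S_r$ by $e^{Pr}$, for some $P=\mathrm{poly}$.

Put $\Lambda=(P+1)/(2\theta)$. By (A.2), the probability that a given visit is followed by a climb to $Q\ge(r+\Lambda)^2$, before $Q$ falls below $r^2$, is at most $e^{-2\theta r\Lambda}$.

Suppose some $t$ has $\sqrt{Q_t}\ge r+\Lambda$ and $m_t<(1-5\epsilon)r$. By (A.1) and the monotonicity of $m$, the last upcrossing of $r^2$ before $t$ is a visit to $S_r$ followed by such a climb. So this event has probability at most $e^{Pr-2\theta r\Lambda}=e^{-r}$.

With probability at least $1-\rho$, it occurs for no $r\ge r_*+\log(2/\rho)$. For each $t$, take the least integer $r$ in this range that exceeds $m_t/(1-5\epsilon)$. This gives the first assertion.

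*Step 3: the second assertion.* Let $I_t$ indicate an unlabeled draw with $z\cdot\delta_t\le-\alpha\|\delta_t\|$. Its conditional probability is at least $\alpha/2$. Summing (A.1) gives
$$2\alpha\sum_{t<T}I_t\|\delta_t\|\le T.$$
By (A.1) and (A.2), $\mathbb Ee^{\theta Q_t}=O(t)$, so $\mathbb E\|\delta_t\|^2=O(\log t)$. The strong law for martingales now lets us replace $I_t$ by its conditional mean, at a cost of $o(T)$. ∎

Apply Lemma 4.1 with $\zeta_t=\delta_t$, so that $u_t=v_t$. On the event of Lemma A.2,
$$\|v_t-m_tv^*\|^2\le\|v^*\|^2\big(10\epsilon m_t^2+(2A+B)m_t\big).$$
Take square roots, average over $t$, and use the second assertion of Lemma A.2. With $m_\infty=\lim m_t$, we obtain
$$\limsup_{T\to\infty}\frac{\|\bar w_T-\bar m_Tv^*\|}{\bar m_T\|v^*\|}\le\sqrt{10\epsilon}+\sqrt{\frac{2A+B}{m_\infty}}+\frac{B}{\alpha^2m_\infty}.\tag{A.3}$$

To bound $m_\infty$ from below, we use nearly orthogonal steps as in [17]. Suppose that $\mu$ is also $(1/(4R),\alpha')$-rich for some $\alpha'>0$. While $\|\delta\|\le R$, each round has probability at least $\alpha'/2$ of raising $\|\delta\|^2$ by at least $1/2$. So $\|\delta_t\|$ almost surely reaches $R$. On the event of Lemma A.2, this gives
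$$m_\infty\ge(R-A)/2.\tag{A.4}$$

**Proof of Theorem 4.3.** By full support and compactness, the masses of all spherical caps of a given radius are bounded away from zero. Hence for every $\eta>0$ the measure $\mu$ is $(\eta,\alpha)$-rich for some $\alpha>0$. Thus (A.4) holds for all $R$, and the right side of (A.3) is $\sqrt{10\epsilon}$. Let $\epsilon$ and $\rho$ tend to zero. ∎

**Proof of Theorem 4.4.** Take $\epsilon=\varphi^2/100$ and $\alpha=\epsilon^2/(4B)$, and use Lemma A.2 with failure probability $\rho/2$. Choose $R$, polynomial in $B\log(1/\rho)/\varphi$, so that (A.4) makes the right side of (A.3) at most $\varphi/2$.

Wedges are intersections of three halfspaces, so they have VC dimension $O(n)$. By the uniform convergence theorem, with probability at least $1-\rho/2$ all their empirical masses are within $O(\sqrt{(n+\log(1/\rho))/N})$ of their true masses. For $c_1$ large enough, the symmetrized sample is therefore $(\eta,\eta/(2B))$-rich for both $\eta=\epsilon^2/2$ and $\eta=1/(4R)$. Now apply (A.3) and (A.4) to it. ∎

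## Appendix B: Proof of Theorem 4.5

We say that an event holds *with overwhelming probability* (w.o.p.) if its failure probability is eventually below every fixed power of $1/n$. All time indices are at most a fixed power of $n$, so such events may be intersected over them. The notation $\tilde O$ hides powers of $\log n$. Put
$$\lambda=n^{-2/3},\qquad\eta=n^{-1/13},\qquad c=\sqrt{2/\pi},\qquad\sigma=\frac1{2c}=\sqrt{\pi/8},$$
$$C=8\kappa,\qquad L=n^C,\qquad r_k=\sigma\sqrt{2k\log n}.$$

We use Gaussian concentration for Lipschitz functions, and the following standard bound. If a martingale has conditionally sub-Gaussian increments whose predictable variance proxies sum to at most $b^2$, then it ever deviates by $xb$ with probability at most $2e^{-x^2/2}$.

### B.1 Describe one unlabeled update

For $x\in W$, let $s(x)=\|\Sigma^{1/2}x\|$ and $o(x)=\Sigma^{1/2}x/s(x)$, with $o(0)=0$. Put
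$$H(x)=x-c\,\Sigma^{1/2}o(x).$$

An unlabeled update adds $\Sigma^{1/2}g'$ to $\delta$, where $g'$ is a standard Gaussian conditioned on $g'\cdot o(\delta)\le0$. Giving that component of $g'$ an independent random sign produces a standard Gaussian $g$. With $o=o(\delta)$, the update becomes
$$\delta\mapsto H(\delta)+\nu,\qquad\nu=\Sigma^{1/2}(g+\chi o),\qquad\chi=c-2(g\cdot o)_+.\tag{B.1}$$
For unit $o$, the component of $g+\chi o$ along $o$ is $c-|g\cdot o|$, and it is independent of the other components. So $g+\chi o$ is centered and sub-Gaussian with proxy one in every direction.

Expanding the square gives
$$\|H(x)-H(y)\|^2\le\|x-y\|^2-c\,\|o(x)-o(y)\|^2\big(s(x)+s(y)-c\lambda\big).\tag{B.2}$$
In particular, $H$ does not increase the distance between $x$ and $y$ when $s(y)\ge\lambda$.

A *trajectory* is a sequence $\zeta_{j+1}=H(\zeta_j)+\nu_j$. Here $\nu_j$ is as in (B.1), with a fresh Gaussian $g_j$ and any unit or zero vector $o_j$ determined by the past. The trajectory is *free* if $o_j=o(\zeta_j)$. In the absence of labeled updates, $\delta$ follows a free trajectory.

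### B.2 Bound the fluctuations in each direction

**Lemma B.1.** *Let $\|\zeta_0\|\le n^{2\kappa}$, let $e\in W$ be a unit vector, let $0\le k\le K$, and let $n$ be large.*

*(a) If $\|\zeta_0\|\le2$, then w.o.p. $\frac12n^{-1/2}\le s(\zeta_j)\le1$ for $j\ge1$. Also,*
$$\Pr\Big[\max_{j\le n^k}\zeta_j\cdot e>r_{k+C}\Big]\le n^{-\kappa-1}.$$

*(b) If the trajectory is free, then $\|\mathbb E\zeta_j\|\le1$ for $L\le j\le8L$. Also,*
$$\Pr\Big[\max_{j\le L}\zeta_j\cdot e\ge r_k\Big]\ge n^{-k-1}.$$

*Proof.* Write $s_j=s(\zeta_j)$ and $a_j=c/s_j$, so that $H(\zeta_j)=(I-a_j\Sigma)\zeta_j$.

*Step 1: single steps.* For any $x$, the function $g\mapsto s(x+\Sigma^{1/2}g)$ is $\lambda$-Lipschitz and has second moment at least $\operatorname{tr}\Sigma^2\ge1/n$. The term $\chi\Sigma^{1/2}o$ changes $s$ by at most $\lambda|\chi|$. Hence, w.o.p., for all $j\ge1$,
$$s_j\ge\tfrac12n^{-1/2}\qquad\text{and}\qquad a_j\lambda\le2n^{-1/6}.$$
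Also, w.o.p. each step moves $\zeta$ by at most $3$.

*Step 2: a change of clock.* Fix $j_0\ge1$, $\tau\ge0$ and $S\ge1$. We work until $s_i$ leaves $[\frac12n^{-1/2},S]$, stopping all martingales at that time. Put $\tau_i=\sum_{j_0\le i'<i}a_{i'}$, and define $j$ by $\tau_j\le\tau<\tau_{j+1}$. Let
$$G_i=e^{-(\tau-\tau_{i+1})\Sigma},\qquad M=\sum_{j_0\le i<j}G_i\nu_i,\qquad V=\sum_{j_0\le i<j}\Sigma G_i^2.$$
Both $G_i$ and the event $\{i<j\}$ are known before $\nu_i$ is drawn, so $M$ is a martingale sum.

We have $\|\Sigma^pe^{-x\Sigma}\|=O((x+1/\lambda)^{-p})$ and $a_i\le1/\lambda$. Comparison with an integral gives
$$\sum_ia_i\|\Sigma^pG_i\|=O(\lambda^{p-1})\qquad\text{for }p\in\{3/2,2\}.\tag{B.3}$$

Now telescope $e^{-(\tau-\tau_i)\Sigma}\zeta_i$. Replacing $I-a_i\Sigma$ by $e^{-a_i\Sigma}$ costs at most
$$a_i^2\|G_i\Sigma^2\zeta_i\|\le a_i\|\Sigma^{3/2}G_i\|.$$
The final interval from $\tau_j$ to $\tau$ costs at most $a_j\|\Sigma\zeta_j\|\le\sqrt\lambda$. Therefore
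$$\|\zeta_j-e^{-\tau\Sigma}\zeta_{j_0}-M\|=O(\sqrt\lambda).\tag{B.4}$$

Next, $V=\sigma\sum_is_i\cdot2a_i\Sigma G_i^2$. The sum $\sum_i2a_i\Sigma G_i^2$ is a Riemann sum for $\int2\Sigma e^{-2x\Sigma}dx$, and this integral over $[0,\infty)$ equals $I$. So if $s_-\le s_i\le s_+$ for $j_0\le i<j$, then
$$(1-O(n^{-1/6}))\,\sigma s_-I\ \preceq\ V\ \preceq\ (1+O(n^{-1/6}))\,\sigma s_+I,\tag{B.5}$$
where the lower bound requires $\tau\ge n^{\kappa+1}$.

*Step 3: the size of $M$.* We claim that w.o.p.
$$s(M)=\sqrt{\operatorname{tr}\Sigma V}+\tilde O(b),\qquad\text{where }b=\sqrt{S\lambda}.\tag{B.6}$$
Let $D_i=\Sigma^{1/2}G_i\nu_i$ and $b_i=\|\Sigma G_i\|$. By (B.3), $\sum b_i^2=O(b^2)$. Gaussian concentration gives $\|D_i\|=\|\Sigma G_i\|_F+\tilde O(b_i)$ w.o.p. Hence
$$Z:=\Big(\sum\|D_i\|^2\Big)^{1/2}=\sqrt{\operatorname{tr}\Sigma V}+\tilde O(b).$$

Let $N_i=\sum_{i'<i}D_{i'}$ and $N_*=\max_i\|N_i\|$. The difference $\|N_i\|^2-\sum_{i'<i}\|D_{i'}\|^2$ is a martingale, whose increments $2N_i\cdot D_i$ have proxies $4\|N_i\|^2b_i^2$. Stop it when $\|N_i\|$ exceeds $b,2b,4b,\dots$, and take a union bound over $O(\log n)$ levels. This shows that w.o.p. the martingale is $\tilde O(bN_*+b^2)$ throughout.

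It follows that $N_*\le Z+\tilde O(b)$, and then that $s(M)=\|N_j\|=Z+\tilde O(b)$. This proves (B.6).

*Step 4: $s_j$ settles at $\sigma$.* Apply (B.4)–(B.6) simultaneously for all $j_0$, all powers of two $S\le2n^{3\kappa}$, and all multiples $\tau$ of $n^{-4\kappa}$. This grid meets every interval $[\tau_j,\tau_{j+1})$ with $s_j\le n^{3\kappa}+1$.

Suppose that $s_-\le s_i\le s_+$ on $[j_0,j)$, where $s_-\ge\frac12n^{-1/2}$ and $\sigma\le s_+\le n^{3\kappa}$. Then w.o.p.
$$s_j\le s_{j_0}+(1+\eta)\sqrt{\sigma s_+}.\tag{B.7}$$
If $j-j_0\ge n^{6\kappa}$, then $\tau\ge n^{\kappa+1}$ and the initial term in (B.4) is exponentially small. In that case
$$s_j\le(1+\eta)\sqrt{\sigma s_+},\qquad\text{and, if }s_+\le1,\qquad s_j\ge(1-\eta)\sqrt{\sigma s_-}.\tag{B.8}$$
The lower bound uses $\sqrt{\lambda/s_-}=O(n^{-1/12})$.

Induction with (B.7) and $j_0=1$ gives $s_j\le n^{3\kappa}$ for all $j$. If $\|\zeta_0\|\le2$, then $s_1\le5\sqrt\lambda$, and the same induction gives $s_j\le(1+3\eta)\sigma<1$.

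In general, apply the upper bound in (B.8) to $O(\log n)$ successive windows of length $n^{6\kappa}$, and then do the same with the lower bound. Each application halves the relevant bound on $\log(s_j/\sigma)$, up to $O(\eta)$. Thus, w.o.p.,
$$s_j=(1+O(\eta))\sigma\qquad\text{for }j\ge L_0:=n^{7\kappa}.\tag{B.9}$$

*Step 5: the upper tail.* In case (a), take $j_0=1$ and stop if $s_i$ exceeds $(1+3\eta)\sigma$. By (B.4), $\zeta_j\cdot e\le M\cdot e+6$. By (B.5), $M\cdot e$ has proxy $(1+O(\eta))\sigma^2$, so it exceeds $r_{k+C}-6$ with probability at most $n^{-k-C+o(1)}$. At most $n^{k+5\kappa}$ grid values of $\tau$ are relevant to $j\le n^k$. A union bound proves (a).

For any trajectory, the same argument with $j_0=L_0$ shows that, for each fixed unit vector $e$, w.o.p.
$$|\zeta_j\cdot e|=\tilde O(1)\qquad\text{for }j\ge2L_0.\tag{B.10}$$

*Step 6: the lower tail.* For a free trajectory, take $j_0=2L_0$ and $\tau=n^{\kappa+1}$. Then w.o.p. $j\le L$ and $\zeta_j\cdot e=M\cdot e+o(1)$. We have
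$$M\cdot e=\sum_i(\Sigma^{1/2}G_ie)\cdot g_i+\sum_i\chi_i\,\frac{(\Sigma G_ie)\cdot\zeta_i}{s_i}.$$

Apply (B.10) to the directions of $\Sigma e^{-x\Sigma}e$, for $x$ in a grid of mesh $n^{-20\kappa}$ on $[0,\tau]$. With (B.3) and (B.9), this shows that the squared coefficients of the $\chi_i$ sum to $\tilde O(\lambda)$. The $\chi_i$ are conditionally centered and sub-Gaussian, so the second sum is $o(1)$ w.o.p.

The first sum has conditionally Gaussian increments. By the Dambis–Dubins–Schwarz theorem, it is the value of a Brownian motion at time $e^\top Ve$. By (B.5) and (B.9), this time is $(1+O(\eta))\sigma^2$ w.o.p.

So w.o.p. $\zeta_j\cdot e$ is within $o(1)$ of an $N(0,\sigma^2)$ variable. That variable exceeds $r_k+1$ with probability $n^{-k-o(1)}$, which gives the tail bound in (b).

*Step 7: the mean.* With $a=c/\sigma$,
$$\mathbb E\zeta_{j+1}=(I-a\Sigma)\,\mathbb E\zeta_j-\Sigma\,\mathbb E[(a_j-a)\zeta_j].$$
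For $j\ge2L_0$, (B.9) and (B.10) show that $(a_j-a)\zeta_j\cdot e=\tilde O(\eta)$ w.o.p. for each fixed $e$, with bounds that do not depend on $e$. This variable also has a polynomially bounded second moment, because $\|a_j\zeta_j\|\le n^{\kappa/2}$. Therefore $\|\mathbb E[(a_j-a)\zeta_j]\|=\tilde O(\eta)$.

Finally, $\sum_{i\le8L}\|\Sigma(I-a\Sigma)^i\|=O(\log n)$, and $(I-a\Sigma)^{L-2L_0}$ is exponentially small. Solving the recursion gives $\|\mathbb E\zeta_j\|=\tilde O(\eta)$ for $L\le j\le8L$. ∎

### B.3 Combine the fluctuations with the labeled updates

*Step 1: remove the effect of labeled updates.* Labeled updates also move $\delta_t$, so we compare it with a process $\zeta_t$, now indexed by rounds. This process is zero until the first unlabeled update, which sets it equal to the vector $z$ just drawn. At each later unlabeled update it moves to $H(\zeta_t)+\nu$, using the same $\nu$ as $\delta_t$ does in (B.1). It is constant otherwise.

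W.o.p. $\|z\|\le2$ and $s(z)\ge\lambda$. By Lemma B.1(a) and (B.2), the sequence $u_t=w_t-\zeta_t$ then satisfies the norm conditions of Lemma 4.1. Since $l\le n^\kappa$, with probability $1-o(1)$ we also have
$$\max_i\zeta_t\cdot e_i\le r_{k+C}\qquad\text{for all }t\le n^k\text{ and }k=0,\dots,K.\tag{B.11}$$

Lemma 4.1 with the constant function $F=r_{K+C}$ gives $\|u_t\|=O(\sqrt{\log n})\|v^*\|$. Together with $s(\zeta_t)\le1$, this yields
$$m_t\le n\quad\text{and}\quad\|w_t\|\le n^{2\kappa}\qquad\text{for }t\le T.\tag{B.12}$$

*Step 2: small margins are rare.* Consider a state that satisfies (B.12) and has $v\cdot\xi_i<r_k\beta_i$ for some $i$. From this state, run a copy of the algorithm that ignores labeled draws. In $8L$ rounds it makes at least $L$ updates w.o.p.

By Lemma B.1(b), with probability at least $\frac12n^{-k-1-\kappa}$ the copy reaches $\delta\cdot e_i\ge r_k$ within these rounds and the next draw is $\xi_i$. The true process agrees with the copy until its first labeled update. So on this event, by (3.1), the true process makes a labeled update.

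Lemma 4.2 bounds the expected number of visits to such states by $n^{k+2C-1}$. By Markov's inequality, with probability $1-o(1)$,
$$\#\{t\le T:v_t\notin r_k\mathcal C\}<n^{k+2C}\qquad\text{for }k=1,\dots,K.\tag{B.13}$$
In particular, (4.1) gives $m_t\ge r_k$ whenever $n^{k+2C}\le t\le T$.

*Step 3: locate $\bar v_T$.* Let $R=r_K=\frac12\sqrt{\pi\log T}$. The last observation, (B.11) and the inequality $r_{k+k'}\le r_k+r_{k'}$ give
$$\max_i\zeta_t\cdot e_i\le\min(m_t,R)+r_{3C+1}\qquad\text{for }t\le T.$$
For large $n$ we have $r_{3C+1}+1/(2\beta)\le r_{4C}=\epsilon^2R$. A second application of Lemma 4.1 now yields
$$(m_t-R)_+^2+\frac{\|v_t-m_tv^*\|^2}{\|v^*\|^2}\le2\epsilon^2Rm_t .$$
Hence $m_t\le(1+O(\epsilon))R$ and $\|v_t-m_tv^*\|\le O(\epsilon)R\|v^*\|$ for all $t\le T$.

By (B.13), all but a fraction $n^{-C}$ of the rounds have $v_t\in r_{K-3C}\,\mathcal C$, and $r_{K-3C}\ge(1-\epsilon)R$. By (B.12), the remaining rounds contribute $o(1)$ to the average. Therefore
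$$\|\bar v_T-Rv^*\|\le O(\epsilon)R\|v^*\|,\qquad\bar v_T\cdot\xi_i\ge(1-2\epsilon)R\beta_i\quad\text{for all }i.\tag{B.14}$$

*Step 4: the disagreement averages out.* Let $Y_t$ be the disagreement at round $t+8L$ in the copy that starts at $w_t$ and ignores labeled draws. Set $Y_t=0$ if $\|\delta_t\|>n^{2\kappa}$.

From every nonzero disagreement, a round updates the copy with the same probability $q/2$. So the number of its updates is independent of its free trajectory. Lemma B.1(b) then shows that the conditional mean of $Y_t$, given the first $t$ rounds, has norm at most $1+o(1)$.

After these conditional means are subtracted, the $Y_t$ have second moments $O(L^2)$ and are orthogonal at lags of at least $8L$. Their average therefore has second moment $O(L^3/T)=o(1)$.

We have $Y_t=\delta_{t+8L}$ unless a labeled update intervenes. By (B.12) there are at most $B^3n$ labeled updates up to time $T$, and w.o.p. every $\|Y_t\|$ is $O(L)$. The affected rounds and the two ends of the time interval contribute $O(L^2B^3n/T)=o(1)$ to the average. Hence $\|\bar\delta_T\|\le2$ with probability $1-o(1)$.

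Since $R\to\infty$ and $\|v^*\|\ge\beta_0$, adding $\bar\delta_T$ to $\bar v_T$ changes the estimates in (B.14) by a relative $o(1)$. This proves both assertions of Theorem 4.5. ∎
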